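# Tight Dimension Dependence for the Coverage of Laplace Intervals in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervals read off from the Laplace approximation are routinely used as confidence intervals. For logistic regression with a flat prior, this practice breaks down in general once the dimension $d$ exceeds the square root of the sample size $n$. We show that this barrier can be removed by changing the prior, and that the true barrier is $n\asymp d\log d$. For an arbitrary fixed design, we construct a single prior under which the Laplace interval for every linear contrast has asymptotically nominal coverage and efficient length. The only condition is that $h\log n$ be below an absolute constant, where $h$ is a maximal leverage, of order $d/n$ for balanced designs. Conversely, when $n\le c\,d\log d$ there are balanced designs on which no procedure attains the efficient rate. The prior is obtained by continuing the skew correction of [Katsevich, 2023a] to all orders in the temperature of the posterior, and evaluating the series at temperature $-1$.

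## 1 Introduction

Let $X_1,\dots,X_n$ be fixed vectors spanning $\mathbb R^d$. We observe independent labels $Y_i\sim\mathrm{Bernoulli}(\psi'(X_i^T\beta))$, where $\psi(t)=\log(1+e^t)$. Given a prior $\nu$, the posterior is proportional to $e^{-V}$, with

$$V(b)=-S^Tb+\Psi(b)-\log\nu(b),\qquad S=\sum_iY_iX_i,\qquad \Psi(b)=\sum_i\psi(X_i^Tb).$$

Its Laplace approximation is $\mathcal N(\hat\beta,\nabla^2V(\hat\beta)^{-1})$, where $\hat\beta$ is the mode. For a contrast $a^T\beta$ it yields the interval

$$a^T\hat\beta\pm z_{\alpha/2}\,\hat\sigma_a,\qquad \hat\sigma_a^2=a^T\nabla^2V(\hat\beta)^{-1}a. \tag{1.1}$$

We ask how large $d$ can be if (1.1) is to have frequentist coverage $1-\alpha$ and efficient length. Efficient means that $\hat\sigma_a$ matches the Cramér–Rao standard error $\sigma_a=(a^TH(\beta)^{-1}a)^{1/2}$, where $H=\nabla^2\Psi$. The answer is expressed through the leverage

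$$h(b)=\max_i X_i^TH(b)^{-1}X_i. \tag{1.2}$$

This is the largest nominal variance of a fitted linear predictor. It is always at least $4d/n$, and we call a design *balanced* if it is of order $d/n$.

**Dimension dependence: prior work.** In linear regression, all contrasts of the least squares estimator are asymptotically normal once the maximal leverage tends to zero [Huber, 1973]. Nonlinear models have required much more. Normality of contrasts of the maximum likelihood estimator (MLE) was proved under $d^2\ll n$, up to logarithms, in [Portnoy, 1988, He and Shao, 2000]. The same condition governs the total variation error of the Laplace approximation [Kasprzak et al., 2022, Katsevich, 2023a], and it suffices for the Bernstein–von Mises theorem [Katsevich, 2023b]. Recently, [Katsevich and Katsevich, 2026] approximated posterior integrals and densities for $d\le n^{1-\delta}$. Those results concern a fixed sample, and do not address coverage.

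Bias correction allows larger $d$. For i.i.d. data, the jackknife reaches $d\ll n^{2/3}$ up to logarithms [Lin et al., 2024]. The iterated bootstrap reaches $d\le n^{1-\delta}$ in Gaussian shift models, and in models where an estimator with a suitable Gaussian approximation is already available [Koltchinskii and Zhilova, 2021, Koltchinskii, 2022]. For $d\asymp n$, the logistic MLE can be recalibrated when the covariates are Gaussian [Sur and Candès, 2019, Zhao et al., 2022]. Posterior marginals in that regime are studied in [Sáenz and Sur, 2026]. To our knowledge, no procedure was known to give valid and efficient intervals for a general fixed design with $d$ close to $n$.

**Main Contributions.** Our first result is a counterpart of Huber's theorem for logistic regression.

**Theorem 1.1** (Informal). *For every design there is a prior, depending on neither the labels nor the contrast, with the following property. If $h\log n$ is below an absolute constant on the parameter set, then every interval (1.1) has efficient length and coverage $1-\alpha+O(\sqrt h\log(1/h))$.*

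No sparsity of $\beta$ and no distribution for the covariates is assumed. Our second result shows that the factor $\log n$, which is absent from Huber's theorem, is needed here.

**Theorem 1.2** (Informal). *When $n\le c\,d\log d$, there are balanced designs and contrasts with $\sigma_a\asymp n^{-1/2}$ that no estimator recovers to within $d^{-1/4}$.*

The prior belongs to a sequence $\nu_0,\nu_1,\nu_2,\dots$. For balanced designs we obtain the following ranges of validity.

| Prior | Range of validity | Sharpness |
|---|---|---|
| $\nu_0$ (flat) | $d\ll n^{1/2}$ | sharp for this prior |
| $\nu_1$ (Jeffreys) | $d\ll n^{3/4}$ | sharp for this prior |
| $\nu_m$, $m$ fixed | $d\ll n^{(2m+1)/(2m+2)}$ | |
| $\nu_{\lceil\log d\rceil}$ | $d\le cn/\log n$ | sharp for all procedures, up to $c$ |

**From the skew correction to a prior.** Under the flat prior, [Katsevich, 2023a] showed that the posterior mean is approximately $\hat\beta+\hat L$, where $\hat L=-\frac12H^{-1}\langle\nabla^3\Psi,H^{-1}\rangle$. If the likelihood is raised to the power $1/\tau$, the mean becomes $\hat\beta+\tau\hat L+O(\tau^2)$. Now $\hat L$ is also the first order bias of the MLE [Cox and Snell, 1968]. To first order, then, the bias-corrected MLE is the posterior mean at temperature $\tau=-1$.

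There is a heuristic reason to expect this at all orders. If $S$ had a smooth density $e^{\beta^Ts-\Psi(\beta)}q(s)$, then $-\nabla\log q(S)$ would be exactly unbiased [Hudson, 1978]. Fourier inversion writes this estimator as a posterior mean at $\tau=-1$, taken over an imaginary contour.

Two obstacles separate this heuristic from a theorem. First, $S$ is discrete. Second, for a general design the correction $\hat L$ need not move each linear predictor by a small amount, so we cannot expand around the MLE. We expand the *inverse* of the mean map instead. Its Jacobian is controlled at every order by $h$ alone. The inverse map is also a gradient, and this is what produces a prior.

Our results concern the coverage of the Laplace approximation itself. We do not claim that it is close to the exact posterior in this regime, and we have not optimized constants.

**Organization.** Section 2 defines the priors and states the theorems. Section 3 gives examples. Section 4 reduces the main theorem to three propositions, which are proved in Appendices A–C. Appendix D proves the lower bounds.

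**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm or the matrix operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E[U;\Omega]=\mathbb E[U1_\Omega]$. Tensors may be complex. Splitting the slots of a tensor $T$ of order at least two into two nonempty groups turns it into a matrix. We let $\|T\|_*$ be the largest operator norm of these matrices. For a formal series $f=\sum_k\tau^kf_k$, we put $f^{[m]}=\sum_{k\le m}\tau^kf_k$.

## 2 Main Result

### 2.1 The assumption and the priors

Let $\Theta\subset\mathbb R^d$ be a compact convex parameter set, and put

$$h=\max_{b\in\Theta}h(b),\qquad \Theta^+=\Theta+\{u:\max_i|X_i^Tu|\le1\}.$$

**Assumption A1.** $h\log(2n)\le c_0$, for a sufficiently small absolute constant $c_0$.

For $s\in\nabla\Psi(\mathbb R^d)$ and $\tau>0$, let

$$\Lambda(s;\tau)=\tau\log\Big[(2\pi\tau)^{-d/2}\int e^{(s^Tx-\Psi(x))/\tau}dx\Big]. \tag{2.1}$$

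Its gradient in $s$ is the flat-prior posterior mean at temperature $\tau$. With the design fixed and $\tau\downarrow0$, the classical Laplace method gives an expansion $\Lambda\sim\sum_k\tau^k\Lambda_k(s)$ that can be differentiated termwise in $s$. The term $\Lambda_0$ is the Legendre transform of $\Psi$.

We treat this expansion as a formal series. There is a unique formal series $G(b;\tau)=\sum_k\tau^kG_k(b)$ with $G_0=\nabla\Psi$ and $\nabla\Lambda(G(b;\tau);\tau)=b$. It is the gradient of the formal Legendre transform

$$\Gamma=b^TG-\Lambda(G;\tau)=\sum_k\tau^k\Gamma_k(b),$$

which is known in field theory as the effective action [Jackiw, 1974]. With $P_{ij}=X_i^TH(b)^{-1}X_j$ and $\psi_i^{(k)}=\psi^{(k)}(X_i^Tb)$, its first terms are

$$\Gamma_0=\Psi,\qquad \Gamma_1=\tfrac12\log\det H,\qquad \Gamma_2=\tfrac18\sum_i\psi^{(4)}_iP_{ii}^2-\tfrac1{12}\sum_{i,j}\psi_i^{(3)}\psi_j^{(3)}P_{ij}^3. \tag{2.2}$$

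Lemma 4.1 gives a recursion for all the $G_k$.

**Definition 2.1.** The prior of order $m$ is

$$\nu_m(b)\propto\exp\Big(-\sum_{k=1}^m(-1)^k\Gamma_k(b)\Big)1_{\Theta^+}(b).$$

The corresponding potential is $V_m(b)=-S^Tb+\Gamma^{[m]}(b;-1)$. We write $\hat\beta_m$ for its minimizer over $\Theta^+$.

Thus $\nu_1$ is the Jeffreys prior, and $\hat\beta_1$ is the estimator of [Firth, 1993], restricted to $\Theta^+$.

### 2.2 Main results on coverage

Throughout, we set

$$r=10^{-3},\qquad L=\Big\lfloor\frac{r^2}{8h}\Big\rfloor,\qquad \delta_m=\sqrt{dh}\,\Big(\frac m{2L}\Big)^m,$$

with $\delta_0=\sqrt{dh}$.

**Theorem 2.2** (Coverage and efficiency). *Suppose Assumption A1 holds, and let $0\le m\le L$. Then $V_m$ is strictly convex on $\Theta^+$. For every $\beta\in\Theta$, every $a\ne0$, and both choices $\sigma=\sigma_a$ and $\sigma=\hat\sigma_a$,*

$$\sup_{t\in\mathbb R}\left|\mathbb P_\beta\Big(\frac{a^T(\hat\beta_m-\beta)}{\sigma}\le t\Big)-\Phi(t)\right|\le C\sqrt h\log\frac1h+C\delta_m. \tag{2.3}$$

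*Here $\Phi$ is the standard normal distribution function, and $\hat\sigma_a$ is computed from $V_m$. Moreover, for each $\beta\in\Theta$ there is an event $\Omega$ such that*

$$\mathbb P_\beta(\Omega^c)\le e^{-c/h},\qquad \big\|H(\beta)^{1/2}\,\mathbb E_\beta[\hat\beta_L-\beta;\Omega]\big\|\le e^{-c/h}. \tag{2.4}$$

The order $m=\lceil\log d\rceil$ is at most $L$ under Assumption A1, and it gives $\delta_m\le2^{-m}\sqrt{dh}\le\sqrt h$. This proves Theorem 1.1.

For fixed $m$, the term $\delta_m$ is of order $(dh^{2m+1})^{1/2}$, which gives the other rows of the table. For balanced designs, $\delta_0$ is the error unit $d/\sqrt n$ of [Katsevich, 2023a], and each further order gains a factor $d/n$.

For the converse we use the *one-way layout*. Here $n=qd$, each coordinate vector occurs $q$ times among the $X_i$, and

$$\Theta=[-1,1]^d,\qquad a=(1/d,\dots,1/d). \tag{2.5}$$

In this design $4/q\le h\le6/q$ and $4/n\le\sigma_a^2\le6/n$.

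**Theorem 2.3** (Lower bound). *In the one-way layout, let $d$ be sufficiently large and $1\le q\le\frac1{20}\log d$. Then every estimator $\hat T$ satisfies*

$$\sup_{\beta\in\Theta}\mathbb P_\beta\big(|\hat T-a^T\beta|\ge d^{-1/4}\big)\ge\tfrac13.$$

For $q=\lfloor\frac1{20}\log d\rfloor$ we have $h\to0$, and $h\log(2n)\le130$ for large $d$. So only the value of the constant in Assumption A1 can be improved. This is a worst-case statement over designs, and special designs may allow larger $d$.

## 3 Examples

**Bounded linear predictors.** Take $\Theta=\{b:\max_i|X_i^Tb|\le B\}$. Since $\psi''\ge e^{-B}/4$ on $[-B,B]$,

$$h\le4e^B\max_iX_i^T\Big(\sum_jX_jX_j^T\Big)^{-1}X_i.$$

Assumption A1 can therefore be checked from the diagonal of the ordinary hat matrix, before any label is observed.

**Gaussian design.** Let $X_i\sim\mathcal N(0,I_d)$ be independent and let $\Theta$ be the unit ball, as in [Katsevich, 2023a, Section 3]. If $d/n$ is small, then $H(b)\succeq cnI_d$ for all $b\in\Theta$ with probability at least $1-Ce^{-cn}$ [Sur et al., 2019, Lemma 4]. Also, $\max_i\|X_i\|^2\le C(d+\log n)$ with probability at least $1-1/n$. Hence $h\le C(d+\log n)/n$ with high probability. Theorem 2.2 then applies conditionally on the design, for large $n$ and all $d\le cn/\log n$.

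**The one-way layout.** This design also shows that the first two rows of the table are sharp.

**Proposition 3.1.** *Consider a sequence of one-way layouts satisfying Assumption A1, with $\beta=(1,\dots,1)$ and $a$ as in (2.5). Let $m\in\{0,1\}$. If $\sqrt n(d/n)^{m+1}\to\infty$, the coverage of (1.1) under $\nu_m$ tends to zero.*

## 4 Proof overview

### 4.1 Coordinates and a recursion

A *reference point* is any $\beta\in\mathbb R^d$ with $h(\beta)\le h$. The construction is equivariant under linear changes of the parameter, so we may assume $H(\beta)=I$. Put $\eta_i=X_i^T\beta$ and $w_i=\psi''(\eta_i)$. Then

$$\sum_iw_iX_iX_i^T=I,\qquad \|X_i\|^2\le h. \tag{4.1}$$

Define

$$\xi_i(b)=X_i^T(b-\beta),\qquad \mathcal U=\{b:\max_i|\xi_i(b)|<r\},\qquad \rho=r/\sqrt h,$$

and note that $8L\le\rho^2$.

Let $c_{ik}=\psi^{(k+1)}(\eta_i)/(k!\,w_i)$ for $k\ge1$. For real $\eta$ and complex $|z|\le1$,

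$$\left|\frac{\psi''(\eta+z)}{\psi''(\eta)}\right|=\big|\cosh\tfrac z2+\tanh\tfrac\eta2\sinh\tfrac z2\big|^{-2}\le(2-\sqrt e)^{-2}\le9.$$

Cauchy's estimate gives $|c_{ik}|\le9$, and clearly $c_{i1}=1$.

Let $M=\nabla G=\nabla^2\Gamma$. On formal series in $\tau$ whose coefficients are functions of $b$, define the operators

$$D_a=-\tau\,a^TM^{-1}\nabla,\qquad D_i=D_{X_i},\qquad A_i=\xi_i-D_i.$$

**Lemma 4.1.** *On $\mathcal U$ we have, with convergence of each coefficient in $\tau$,*

$$G=\nabla\Psi(\beta)+\sum_iw_iX_i\sum_{k\ge1}c_{ik}A_i^k1. \tag{4.2}$$

Since $D_i$ carries a factor $\tau$, this determines $G_m$ from $G_0,\dots,G_{m-1}$.

### 4.2 Bounds on the series

**Proposition 4.2.** *At any reference point, and for all $k\ge1$,*

$$\|\nabla G_k(\beta)\|\le k!\,\rho^{-2k},\qquad \|G_k(\beta)\|\le C\sqrt d\;k!\,\rho^{1-2k}. \tag{4.3}$$

*These two bounds use only (4.1). Moreover, for $b\in\mathcal U$, $m\le L$ and complex $|\tau|\le4$,*

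$$\sum_{j\ge0}\frac{(\rho/2)^j}{j!}\big\|\nabla^j(M^{[m]}-I)(b;\tau)\big\|_*\le\frac12. \tag{4.4}$$

Lemma 4.1 and Proposition 4.2 are proved in Appendix A.

By (4.4), the map $G^{[m]}(\cdot;\tau)$ extends holomorphically to the complex ball of radius $\rho/2$ about any $b\in\mathcal U$, with Jacobian within $1/2$ of $I$. By the contraction principle, for $\|v\|\le\rho/4$ there is a unique $z$ with $\|z\|\le\rho/2$ such that

$$G^{[m]}(b+z;\tau)=G^{[m]}(b;\tau)+v,\qquad\text{and}\qquad\|z\|\le2\|v\|. \tag{4.5}$$

This solution is holomorphic in $v$, and it is real when $\tau$ and $v$ are real.

The equation $G^{[L]}(b;-1)=S$ has at most one solution in the convex set $\mathcal U$. We denote it by $\hat b$ when it exists. An outcome $y\in\{0,1\}^n$ is *interior* if $\hat b$ exists and $\max_i|\xi_i(\hat b)|\le3r/4$. If one label of an interior outcome is flipped, then by (4.5) the solution still exists, and each $\xi_i(\hat b)$ moves by at most $2h$.

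### 4.3 An integration by parts formula, and localization

The next proposition replaces the heuristic identity from the introduction. For a unit vector $a$, put

$$W=a^T(\hat b-\beta),\qquad \hat v=a^TM^{[L]}(\hat b;-1)^{-1}a.$$

**Proposition 4.3.** *For any reference point, any set $\Omega$ of interior outcomes, and any $t\in\mathbb R$,*

$$\big|\mathbb E_\beta[(W-\mathrm it\hat v)e^{\mathrm itW};\Omega]\big|\le Cn\,e^{\rho|t|}\big(4^{-L}+\mathbb P_\beta(\Omega^c)\big).$$

This controls the bias provided that most outcomes are interior. To show that they are, we need control of the bias. Appendix C breaks this circle by a continuity argument starting from $\beta=0$, where the bias vanishes by symmetry.

**Proposition 4.4.** *For any reference point there is a set $\Omega$ of interior outcomes such that $\mathbb P_\beta(\Omega^c)\le2e^{-c/h}$, and $\|\xi_i(\hat b)1_\Omega\|_{L^p}\le C\sqrt{ph}$ for all $i$ and all $p\ge2$.*

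### 4.4 Finishing the proof of Theorem 2.2

*Convexity.* Since $|(\log\psi'')'|\le1$, every $b\in\Theta^+$ has $h(b)\le eh$. Apply (4.3) at $b$ with $eh$ in place of $h$, and use $r^2/(eh)\ge2L$. With $H=H(b)$, this gives

$$\|H^{-1/2}\nabla G_k(b)H^{-1/2}\|\le\frac{Ch\,k!}{(2L)^{k-1}},\qquad \|H^{-1/2}G_k(b)\|\le\frac{C\sqrt{dh}\;k!}{(2L)^{k-1}}. \tag{4.6}$$

For $1\le k\le L$, these bounds decrease in $k$ with ratio at most $1/2$. Hence

$$(1-Ch)H\preceq\nabla^2V_m\preceq(1+Ch)H\quad\text{on }\Theta^+. \tag{4.7}$$

So $V_m$ is strictly convex, and any critical point in $\Theta^+$ is the mode.

*Bias.* Fix $\beta\in\Theta$, and take $\Omega$ from Proposition 4.4. Since $\mathcal U\subset\Theta^+$, we have $\hat\beta_L=\hat b$ on $\Omega$. Choose $c'$ small, and then $c_0$ small. Propositions 4.3 and 4.4 give

$$\big|\mathbb E_\beta[(W-\mathrm it\hat v)e^{\mathrm itW};\Omega]\big|\le e^{-c/h},\qquad |t|\le c'/\sqrt h. \tag{4.8}$$

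Taking $t=0$ and the supremum over $a$ proves (2.4).

*Lower orders.* On $\Omega$, (4.6) gives $\|G^{[m]}(\hat b;-1)-S\|\le C\delta_m$, where we used $(m+1)!\le2m^m$. We may assume $C\delta_m\le1$, since otherwise (2.3) is trivial. Then (4.5) produces a critical point of $V_m$ in $\mathcal U$. Thus on $\Omega$,

$$\|\hat\beta_m-\hat b\|\le2C\delta_m,\qquad |\xi_i(\hat\beta_m)-\xi_i(\hat b)|\le2\sqrt h. \tag{4.9}$$

*Standard errors.* Let $\|a\|=1$, so that $\sigma_a=1$. By (4.4), (4.7) and (4.1), on $\Omega$ we have

$$|\hat\sigma_a^2-1|\le2\|(H(\hat\beta_m)-I)a\|+Ch\le C\Big(\sum_iw_i(X_i^Ta)^2\xi_i(\hat\beta_m)^2\Big)^{1/2}+Ch.$$

The weights $w_i(X_i^Ta)^2$ sum to one. Minkowski's inequality, (4.9) and Proposition 4.4 therefore give

$$\|(\hat\sigma_a^2-1)1_\Omega\|_{L^p}\le C\sqrt{ph},\qquad p\ge2. \tag{4.10}$$

For $m=L$ this is a bound on $\hat v-1$.

*Normality.* Let $\phi$ be the characteristic function of $W1_\Omega$. By (4.8) and (4.10),

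$$|\phi'(t)+t\phi(t)|\le C\sqrt h\,|t|+e^{-c/h},\qquad |t|\le c'/\sqrt h.$$

Integrating the derivative of $e^{t^2/2}\phi(t)$ yields

$$|\phi(t)-e^{-t^2/2}|\le C\sqrt h\min(t^2,1)+|t|e^{-c/h}$$

in the same range. By Esseen's smoothing inequality, $W1_\Omega$ is within Kolmogorov distance $C\sqrt h\log(1/h)$ of $\mathcal N(0,1)$. Together with (4.9), this proves (2.3) for $\sigma=\sigma_a$.

Finally, (4.10) with $p=\log(1/h)$ shows that $|\hat\sigma_a-1|\le C\sqrt{h\log(1/h)}$ outside an event of probability $Ch$. Since $\sup_t|\Phi((1\pm\epsilon)t)-\Phi(t)|\le C\epsilon$ for $\epsilon\le1/2$, the case $\sigma=\hat\sigma_a$ follows. ∎

## A Proofs from Sections 4.1 and 4.2

### A.1 Proof of Lemma 4.1

Let $\mathbb E_{s,\tau}$ denote expectation under the density proportional to the integrand in (2.1). For a smooth function $\varphi$ of polynomial growth, Laplace's method expands $\mathbb E_{s,\tau}\varphi(X_i^Tx)$ in powers of $\tau$. Substitute $s=G(b;\tau)$, and call the resulting formal series $\langle\varphi\rangle_i$. Each of its coefficients is a finite linear combination of derivatives of $\varphi$ at $X_i^Tb$, with factors that do not depend on $\varphi$.

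Integration by parts gives $s=\mathbb E_{s,\tau}\nabla\Psi(x)$. Hence $G=\sum_iX_i\langle\psi'\rangle_i$. Differentiation under the integral gives

$$\tau X_i^T\nabla_s\,\mathbb E_{s,\tau}\varphi(X_i^Tx)=\mathrm{Cov}_{s,\tau}\big(X_i^Tx,\varphi(X_i^Tx)\big).$$

Under the substitution, the mean of $x$ becomes $b$, and $\nabla_s$ becomes $M^{-1}\nabla$. It follows that $\langle(\cdot-\eta_i)\varphi\rangle_i=A_i\langle\varphi\rangle_i$, and so $\langle(\cdot-\eta_i)^k\rangle_i=A_i^k1$.

For $b\in\mathcal U$, the Taylor polynomials of $\psi'$ at $\eta_i$ converge with all their derivatives at $X_i^Tb$. This proves (4.2). ∎

### A.2 Norms on tensors and formal series

The norm $\|\cdot\|_*$ lets us read tensor contractions as compositions of operators, an idea used for graph sums in [Mingo and Speicher, 2012].

An *array* is a family $u=(u_i)_{i\le n}$ of tensors of a common order $p\ge0$. Put $\hat u=\sum_i\sqrt{w_i}\,e_i\otimes u_i$, where $e_i$ is the standard basis of $\mathbb R^n$, and define

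$$\|u\|_2=\|\hat u\|_F,\qquad \|u\|_\infty=\max\big(\max_i\|u_i\|_F,\ \sqrt h\,\|\hat u\|_*\big).$$

The last term is omitted if $p=0$. Below, $\bullet$ stands for either $2$ or $\infty$.

**Lemma A.1.** *Let $T'$ have order at least two, and let $\circ$ denote contraction of one pair of slots.*

1. *$\|T\circ T'\|_F\le\|T\|_F\|T'\|_*$. If $T$ has order at least two, then $\|T\circ T'\|_*\le\|T\|_*\|T'\|_*$.*
2. *$\|(u_i\otimes v_i)\|_\bullet\le\|u\|_\infty\|v\|_\bullet$.*
3. *$\|(u_i\circ T')\|_\bullet\le\|u\|_\bullet\|T'\|_*$ and $\|(u_i\circ X_i)\|_\bullet\le\sqrt h\,\|u\|_\bullet$.*
4. *$\|(T\circ X_i)\|_2=\|T\|_F$ and $\|\sum_iw_iX_i\otimes u_i\|_F\le\|u\|_2$. If $p\ge1$, then $\|\sum_iw_iX_i\otimes u_i\|_*\le\|u\|_\infty/\sqrt h$.*

*Proof.* The bounds on Frobenius norms follow directly from the definitions and (4.1). For the others, fix a splitting of the slots into inputs and outputs.

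In part 1, both tensors retain a slot. So one of them has an input slot while the other has an output slot. Treat the contracted slot as an output of the former and an input of the latter. The resulting matrix is a product of two matrices, each a splitting of $T$ or $T'$ tensored with an identity.

In part 2, we may take the index $i$ to be an input, and by symmetry assume that $u$ has an output slot. The matrix factors into a block diagonal map, which applies $v_i$ in block $i$, followed by a splitting of $\hat u$ tensored with an identity. The first factor has norm at most $\max_i\|v_i\|_F$.

The first bound in part 3 is part 1 applied to $\hat u$. For the second, take $i$ to be an input and precompose $\hat u$ with the map $e_i\mapsto e_i\otimes X_i$, which has norm at most $\sqrt h$.

Part 4 follows by contracting $\hat u$ with the matrix whose rows are $\sqrt{w_i}X_i^T$. This matrix has norm one by (4.1). ∎

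Let $f=\sum_m\tau^mf_m$ be a formal series whose coefficients are smooth functions on $\mathcal U$, with values in tensors or arrays. For each of the four norms $\diamond\in\{*,F,2,\infty\}$, set

$$N_\diamond(f)=\sum_{m,k\ge0}\frac{\rho^{k+2m}}{(k+m)!}\sup_{\mathcal U}\|\nabla^kf_m\|_\diamond,$$

where each derivative adds a slot. These are Banach norms, modeled on the formal norms of [Boutet de Monvel and Krée, 1967].

By the Leibniz rule and the inequality $\binom kj\le\binom{k+m}{j+l}$ for $0\le l\le m$, Lemma A.1 remains true for the norms $N_\diamond$. Comparing weights also gives

$$N_\diamond(\tau\nabla f)\le\rho\,N_\diamond(f). \tag{A.1}$$

For $l\le L$ we have $(k+l)!/k!\le2^k(2L)^l$. Since $8L\le\rho^2$, it follows that for $m\le L$, $|\tau|\le4$ and $b\in\mathcal U$,

$$\sum_k\frac{(\rho/2)^k}{k!}\|\nabla^kf^{[m]}(b;\tau)\|_\diamond\le N_\diamond(f). \tag{A.2}$$

### A.3 Proof of Proposition 4.2

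Suppose for the moment that $D_i$ and $A_i$ are built from an arbitrary matrix series $\tilde M$ with $N_*(\tilde M-I)\le1/2$. The Neumann series gives $N_*(\tilde M^{-1})\le2$.

For a scalar array $u$, write $Du=(D_iu_i)$ and $Au=(A_iu_i)$. Lemma A.1(3), (A.1) and $\rho\sqrt h=r$ give

$$N_\bullet(Du)\le2rN_\bullet(u),\qquad N_\infty(\nabla Du)\le4rN_\infty(\nabla u). \tag{A.3}$$

In the second bound, the operator $\tau\nabla$ falls either on $\tilde M^{-1}$ or on $\nabla u$, and each case contributes $2r$.

Let $[u]=N_\infty(u)+\rho N_\infty(\nabla u)$. The array $\nabla\xi=(X_i)$ has $\|\nabla\xi\|_\infty\le\sqrt h$. Hence $N_\infty(\xi)\le2r$, and $[\xi u]\le3r[u]$ by Lemma A.1(2). Combined with (A.3), this gives

$$[A^k1]\le(7r)^k. \tag{A.4}$$

Let $\tilde G$ be the right side of (4.2) formed with these operators. Its $k=1$ term is $b-\beta$. By Lemma A.1(4),

$$N_*(\nabla\tilde G-I)\le\frac1{\rho\sqrt h}\sum_{k\ge2}9(7r)^k=\frac{441\,r}{1-7r}\le\frac12.$$

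We now use induction. With $\tilde M=I$, the series $\tilde G$ and $G$ agree at order $\tau^0$, so $N_*(M^{[0]}-I)\le1/2$. With $\tilde M=M^{[m-1]}$, they agree through order $\tau^m$, so the same bound passes to $M^{[m]}$. Letting $m\to\infty$ gives

$$N_*(M-I)\le1/2.$$

In particular, (A.3) and (A.4) hold for the true operators. The first bound in (4.3) is now immediate, and (4.4) follows from (A.2).

For the second bound in (4.3), use $\xi_i(\beta)=0$ to write (4.2) at $b=\beta$ as

$$G(\beta;\tau)-\nabla\Psi(\beta)=\sum_iw_iX_i\,X_i^Tv_i(\beta),\qquad v_i=\tau M^{-1}\nabla\sum_{k\ge1}c_{ik}A_i^{k-1}1.$$

We have $N_\infty(v)\le C\rho$. So the coefficient of $\tau^k$ in each $v_i(\beta)$ has norm at most $Ck!\rho^{1-2k}$. Lemma A.1(4) and $\sum_iw_i\|X_i\|^2=d$ finish the proof. ∎

## B Proof of Proposition 4.3

Let $g(b)=e^{\mathrm ita^T(b-\beta)}$ and $K=N_F(g)=e^{\rho|t|}$.

**Step 1: a formal identity.** Define

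$$Q_i\varphi=\sum_{k\ge1}c_{ik}\sum_{j=0}^{k-1}(A_i^{k-1-j}1)\,D_i^j\varphi.$$

Since $D_i$ is a derivation, $A_i(u\varphi)=(A_iu)\varphi-uD_i\varphi$. The sum over $j$ therefore telescopes:

$$A_iQ_i\varphi=\sum_{k\ge1}c_{ik}\big[(A_i^k1)\varphi-D_i^k\varphi\big]. \tag{B.1}$$

For a vector-valued series $f$, let $\mathcal Qf=\sum_iw_iX_iQ_i(X_i^Tf)$. The $k=1$ term of $\mathcal Qf$ is $f$. By Lemma A.1, (A.3) and (A.4),

$$N_F(\mathcal Qf-f)\le\sum_{k\ge2}9k(7r)^{k-1}N_F(f)\le\tfrac12N_F(f).$$

So the equation $\mathcal Qf=ag$ has a solution with $N_F(f)\le2K$.

The operator $A_i$ depends linearly on $X_i$. Hence $\mathcal Qf=ag$ implies $\sum_iw_iA_iQ_i(X_i^Tf)=a^T(b-\beta)g-D_ag$. By (B.1) and (4.2), this reads

$$(G-\nabla\Psi(\beta))^Tf-\sum_iw_i\sum_{k\ge1}c_{ik}D_i^k(X_i^Tf)=a^T(b-\beta)g-D_ag. \tag{B.2}$$

**Step 2: truncation.** In (B.2), replace $G,M,f$ by $G^{[L]},M^{[L]},f^{[L]}$, and keep only the terms $k\le L$. Write $\tilde D_i$ for the resulting operators, and put $\varphi_i=X_i^Tf^{[L]}$. Let $R(b;\tau)$ be the left side minus the right side. For $b\in\mathcal U$, this function is holomorphic in $|\tau|\le4$, and it is $O(\tau^{L+1})$ at the origin.

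By (A.2), $f^{[L]}$ extends to the complex ball of radius $\rho/2$ about $b$, where its norm is at most $2K$. Let $z_i(u)$ solve (4.5) with $m=L$ and $v=uX_i$. It is holomorphic for $|u|<U$, where $U=r/(4h)\ge2L/r$. Since $z_i'=(M^{[L]})^{-1}X_i$,

$$(\tilde D_i^k\varphi_i)(b+z_i(u))=\Big(-\tau\frac d{du}\Big)^k\varphi_i(b+z_i(u)). \tag{B.3}$$

Cauchy's estimate gives $|\tilde D_i^k\varphi_i(b)|\le2Kk!(4/U)^k\le2K(2r)^k$ for $k\le L$.

We also have $\|b-\beta\|\le\sqrt n$ by (4.1), and $\|G^{[L]}-\nabla\Psi(\beta)\|\le\sqrt n$ by (4.2), (A.2) and (A.4). Finally, $|\tilde D_ag|\le8K/\rho$. Hence $|R|\le CnK$ on $|\tau|\le4$, and the Schwarz lemma gives

$$|R(b;-1)|\le CnK4^{-L}. \tag{B.4}$$

**Step 3: expectations.** Set $\tau=-1$, and define

$$J_i=(Y_i-\psi'(\eta_i))\,\varphi_i(\hat b)-w_i\sum_{k=1}^Lc_{ik}(\tilde D_i^k\varphi_i)(\hat b).$$

Put $J_i=0$ if $\hat b$ does not exist. Then $|J_i|\le CK$. Since $G^{[L]}(\hat b;-1)=S$, on $\Omega$ we have

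$$\sum_iJ_i=(W-\mathrm it\hat v)e^{\mathrm itW}+R(\hat b;-1). \tag{B.5}$$

We now use the cumulant form of Stein's identity, as in [Barbour, 1986]. The functional

$$\mathcal LF=\mathbb E\Big[(Y_i-\psi'(\eta_i))F(Y_i)-w_i\sum_{k=1}^Lc_{ik}F^{(k)}(Y_i)\Big]$$

vanishes on polynomials of degree at most $L$. This follows by comparing powers of $x$ in $\mathbb E[Y_ie^{xY_i}]=\psi'(\eta_i+x)\,\mathbb Ee^{xY_i}$.

Condition on all labels other than $Y_i$. Suppose that one of the two completions, $y$, lies in $\Omega$. Then $\hat b$ exists for both completions. By (B.3), the conditional mean of $J_i$ is $\mathcal LF$, where

$$F(u)=\varphi_i\big(\hat b(y)+z_i(u-y_i)\big).$$

This function is holomorphic and bounded by $2K$ on $|u-y_i|<U$. Subtract its Taylor polynomial of degree $L$ at $y_i$. The remainder is at most $CK4^{-L}$ on $|u-y_i|\le2L+1$, since $2L+1\le U/4$. By Cauchy's estimate with radius $2L$, its $k$th derivatives at $0$ and $1$ are at most $CK4^{-L}2^{-k}$ for $k\le L$. Thus $|\mathcal LF|\le CK4^{-L}$.

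The event that neither completion lies in $\Omega$ is contained in $\Omega^c$. Therefore $|\mathbb E[J_i;\Omega]|\le CK(4^{-L}+\mathbb P(\Omega^c))$. Summing over $i$ and using (B.4) and (B.5) completes the proof. ∎

## C Proof of Proposition 4.4

We join the given problem to a trivial one along a path with two stages.

1. The true parameter is $0$, and $S$ is replaced by $\nabla\Psi(0)+\kappa(S-\nabla\Psi(0))$, where $\kappa$ increases from $0$ to $1$.
2. We keep $\kappa=1$ and move the true parameter along the segment from $0$ to $\beta$.

Since $\psi''(t)$ decreases in $|t|$, every point of the segment is a reference point. At each point of the path, we define the coordinates (4.1), $\xi_i$, $\mathcal U$, $\hat b$ and interior outcomes using the current parameter and statistic. We write $\xi_i$ for $\xi_i(\hat b)$, and $\Delta_j$ for the change caused by flipping label $j$.

**Lemma C.1.** *At an interior outcome, $|\Delta_j\xi_i|\le2h$ and $\sum_jw_j(\Delta_j\xi_i)^2\le4h$.*

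*Proof.* Let $z_j=\Delta_j\hat b$. By (4.5), $\|z_j\|\le2\sqrt h$, which gives the first bound. For the second, let $B^2=\|\sum_jw_jz_jz_j^T\|$. It suffices to show that $B\le2$.

For a tensor $T$ of order $k\ge1$,

$$\sum_jw_j\langle T,z_j^{\otimes k}\rangle^2\le(4h)^{k-1}\sum_jw_j\|T\circ z_j\|_F^2\le(4h)^{k-1}B^2\|T\|_F^2.$$

For a unit vector $a$, Taylor expansion of (4.5) gives

$$a^Tz_j=\pm\kappa\,a^TX_j-\sum_{k\ge1}\frac{\langle T_k,z_j^{\otimes k}\rangle}{k!},\qquad \|T_k\|_F\le\|\nabla^{k-1}(M^{[L]}-I)(\hat b;-1)\|_*.$$

Take the $w$-weighted $\ell^2$ norm in $j$, and then the supremum over $a$. Since $2\sqrt h\le\rho/2$, (4.4) gives $B\le1+B/2$. ∎

The next lemma is a standard consequence of the entropy method; compare [Bobkov and Ledoux, 1998].

**Lemma C.2.** *Suppose that $|F|\le1$, $|\Delta_jF|\le Ch$ and $\sum_jw_j(\Delta_jF)^2\le Ch$ at every outcome. Then $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-ct^2/h}$ for all $t>0$.*

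*Proof.* Let a subscript $j$ denote integration over $Y_j$ alone, and recall that $\mathrm{Var}(Y_j)=w_j$. For $|\lambda|\le1/(Ch)$,

$$\mathrm{Ent}_j(e^{\lambda F})\le\frac{\mathrm{Var}_j(e^{\lambda F})}{\mathbb E_je^{\lambda F}}\le e^2\lambda^2w_j(\Delta_jF)^2\,\mathbb E_je^{\lambda F}.$$

Tensorization of entropy and Herbst's argument give $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^2Ch\lambda^2$. Chernoff's bound proves the claim for $t\le2$, and larger $t$ are trivial. ∎

Define the soft maximum

$$Z=h\log\sum_i2\cosh(\xi_i/h),$$

with $Z=\infty$ if $\hat b$ does not exist. It lies between $\max_i|\xi_i|$ and $\max_i|\xi_i|+h\log(2n)$. Let $\chi$ equal $1$ below $r/4$, equal $0$ above $r/2$, and be linear in between. Put

$$\bar Z=\min(Z,r/2),\qquad \zeta_i=\xi_i\,\chi(Z),\qquad \Omega=\{Z\le r/4\},$$

with $\zeta_i=0$ if $\hat b$ does not exist. All outcomes in $\Omega$ are interior.

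**Concentration.** We check that $\bar Z$ and the $\zeta_i$ satisfy the hypotheses of Lemma C.2. At an interior outcome, let $\pi_i$ be probability weights proportional to $\cosh(\xi_i/h)$. Since $|\Delta_j\xi_i|\le2h$, the mean value theorem gives $|\Delta_jZ|\le e^4\sum_i\pi_i|\Delta_j\xi_i|$. Also, $|\Delta_j\zeta_i|\le|\Delta_j\xi_i|+4|\Delta_jZ|$. The hypotheses now follow from Lemma C.1 and Jensen's inequality.

If an outcome is not interior, then neither it nor any of its neighbors has $Z<r/2$. All the differences vanish there.

**Improving the bound.** We claim that, at every point of the path,

$$\mathbb E\bar Z\le r/8\quad\Longrightarrow\quad\mathbb E\bar Z\le r/16. \tag{C.1}$$

Assume the left side. Lemma C.2 gives $\mathbb P(\Omega^c)\le2e^{-c/h}$.

In the first stage, $\mathbb E\zeta_i=0$. Indeed, $\psi(t)-t/2$ is even, so $G-\nabla\Psi(0)$ is odd in $b$. Flipping all labels therefore changes the sign of $\zeta_i$, while preserving the law of the data.

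In the second stage, Proposition 4.3 with $t=0$ and $a$ parallel to $X_i$ gives $|\mathbb E\zeta_i|\le Cne^{-c/h}\le h$, by Assumption A1.

In both stages, Lemma C.2 now gives $\mathbb E\max_i|\zeta_i|\le h+C\sqrt{h\log(2n)}$. Moreover,

$$\bar Z\le\max_i|\zeta_i|+h\log(2n)+1_{\Omega^c}.$$

This proves (C.1) when $c_0$ is small enough.

**Continuity.** For a fixed outcome, $\bar Z$ is continuous along the path. Where $\hat b$ exists, this follows from the implicit function theorem. Where it does not exist, $\bar Z=r/2$ at all nearby points of the path. Otherwise, by compactness, solutions with $\max_i|\xi_i|\le r/2$ would accumulate at a solution in $\mathcal U$. The probabilities of the outcomes are continuous as well, so $\mathbb E\bar Z$ is continuous.

At the start of the path, $\hat b=0$ and $\mathbb E\bar Z=h\log(2n)\le r/16$. By (C.1) and continuity, $\mathbb E\bar Z\le r/16$ along the whole path. At its end we therefore have $\mathbb P(\Omega^c)\le2e^{-c/h}$ and $|\mathbb E\zeta_i|\le h$. Lemma C.2 then gives $\|\zeta_i\|_{L^p}\le C\sqrt{ph}$. Since $\zeta_i=\xi_i$ on $\Omega$, the proposition follows. ∎

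## D Lower bounds

*Proof of Theorem 2.3.* We use two priors with matching moments, following [Lepski et al., 1999]. Let $k\in\{q+1,q+2\}$ be odd. For $0\le j\le k$, put $p_j=\frac12+\frac j{5k}$, and let $\ell(p)=\log\frac p{1-p}$. All the values $\ell(p_j)$ lie in $[0,1]$.

Let $\mu_0$ and $\mu_1$ be the probability measures that give mass $2^{1-k}\binom kj$ to $\ell(p_j)$, for even $j$ and odd $j$ respectively. A $k$th finite difference annihilates polynomials in $p$ of degree at most $q$. Hence the priors $\mu_0^{\otimes d}$ and $\mu_1^{\otimes d}$ induce the same law of the data.

Since $k$ is odd, $\ell^{(k)}(p)=(k-1)!\,(p^{-k}+(1-p)^{-k})\ge(k-1)!\,2^k$. The means $\theta_0,\theta_1$ of $\mu_0,\mu_1$ therefore satisfy

$$|\theta_0-\theta_1|\ge2^{1-k}(5k)^{-k}(k-1)!\,2^k\ge28^{-k}\ge28^{-2}d^{-1/5}.$$

For large $d$, this is at least $4d^{-1/4}$. The events $\{|\hat T-\theta_l|<2d^{-1/4}\}$, $l=0,1$, are then disjoint. One of them has probability at most $1/2$ under the common law of the data.

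Under the corresponding prior, Chebyshev's inequality gives $|a^T\beta-\theta_l|\le d^{-1/4}$ with probability at least $1-d^{-1/2}$. So the error of $\hat T$ is at least $d^{-1/4}$ with probability at least $\frac12-d^{-1/2}\ge\frac13$. ∎

*Proof of Proposition 3.1.* The problem separates into $d$ one-dimensional problems, with $L\asymp q\to\infty$. By (2.2), in each coordinate and with $p=\psi'(b)$,

$$G_1=\frac{1-2p}2,\qquad G_2=\frac{2p-1}{24\,q\,p(1-p)}.$$

On the event $\Omega$ of Proposition 4.4, every coordinate $b$ of $\hat\beta_L$ is within $r$ of $1$. By (4.6) in dimension one, $\sum_{k=m+2}^L|G_k(b)|=O(q^{-m-1})$. Thus $G^{[L]}(b;-1)-G^{[m]}(b;-1)$ is positive and of order $q^{-m}$.

By (4.7), the derivative of $G^{[m]}(\cdot;-1)$ is of order $q$ on $[-2,2]$. So every coordinate of $\hat\beta_m-\hat\beta_L$ is positive and of order $q^{-m-1}$. It follows that $a^T(\hat\beta_m-\hat\beta_L)\asymp(d/n)^{m+1}\gg n^{-1/2}$.

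On the other hand, $a^T(\hat\beta_L-\beta)=O_P(n^{-1/2})$ by Theorem 2.2, and $\hat\sigma_a\le Cn^{-1/2}$ by (4.7). Hence the coverage tends to zero. ∎

## References

[Barbour, 1986] Barbour, A. D. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields*, 72.

[Bobkov and Ledoux, 1998] Bobkov, S. G. and Ledoux, M. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. *J. Funct. Anal.*, 156.

[Boutet de Monvel and Krée, 1967] Boutet de Monvel, L. and Krée, P. Pseudo-differential operators and Gevrey classes. *Ann. Inst. Fourier*, 17.

[Cox and Snell, 1968] Cox, D. R. and Snell, E. J. A general definition of residuals. *J. Roy. Statist. Soc. B*, 30.

[Firth, 1993] Firth, D. Bias reduction of maximum likelihood estimates. *Biometrika*, 80.

[He and Shao, 2000] He, X. and Shao, Q.-M. On parameters of increasing dimensions. *J. Multivariate Anal.*, 73.

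[Huber, 1973] Huber, P. J. Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, 1.

[Hudson, 1978] Hudson, H. M. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.*, 6.

[Jackiw, 1974] Jackiw, R. Functional evaluation of the effective potential. *Phys. Rev. D*, 9.

[Kasprzak et al., 2022] Kasprzak, M. J., Giordano, R., and Broderick, T. How good is your Gaussian approximation of the posterior? arXiv:2209.14992.

[Katsevich, 2023a] Katsevich, A. Tight dimension dependence of the Laplace approximation. arXiv:2305.17604.

[Katsevich, 2023b] Katsevich, A. Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

[Katsevich and Katsevich, 2026] Katsevich, A. and Katsevich, A. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

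[Koltchinskii, 2022] Koltchinskii, V. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.*, 50.

[Koltchinskii and Zhilova, 2021] Koltchinskii, V. and Zhilova, M. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.*, 57.

[Lepski et al., 1999] Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.

[Lin et al., 2024] Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv preprint.

[Mingo and Speicher, 2012] Mingo, J. A. and Speicher, R. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 262.

[Portnoy, 1988] Portnoy, S. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 16.

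[Sáenz and Sur, 2026] Sáenz, M. and Sur, P. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

[Sur and Candès, 2019] Sur, P. and Candès, E. J. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.*, 116.

[Sur et al., 2019] Sur, P., Chen, Y., and Candès, E. J. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields*, 175.

[Zhao et al., 2022] Zhao, Q., Sur, P., and Candès, E. J. The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli*, 28.
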